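# Backward Stability Forces a Bandwidth–Latency Tradeoff in Direct QR Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballard, Demmel, Grigori, Jacquelin and Knight conjectured that a parallel QR decomposition of an $n\times n$ matrix, moving $W$ words in $S$ messages, must have $WS=\Omega(n^2)$. We study direct algorithms, whose operation count does not grow with the precision, that are backward stable in the standard model of rounding as the unit roundoff tends to zero. If each processor starts with $O(WS)$ entries, every such algorithm satisfies $WS^3=\Omega(n^2)$, however many processors and operations it uses. The exponent 3 cannot be lowered. For numerically nonsingular inputs and polynomially many processors, we give algorithms of this kind with $WS^2=O(n^2\log^4 n)$ for $S$ up to about $\sqrt n$, and one with $W,S=O(\sqrt n\log^2 n)$.

## 1 Introduction

The QR decomposition is valued for its numerical stability, and on a parallel machine much of its cost is communication. We measure that cost along critical paths: the *bandwidth cost* $W$ counts words and the *latency cost* $S$ counts messages.

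Ballard, Demmel, Grigori, Jacquelin and Knight [BDGJK18] decompose an $m\times n$ matrix on $P$ processors with
$$W=O\big(n^2/(nP/m)^\delta\big),\qquad S=O\big((nP/m)^\delta\log^2P\big),$$
for any $\delta\in[1/2,2/3]$ and a restricted range of $P$. They conjectured that a tradeoff is inevitable, in the form $WS=\Omega(n^2)$.

Bounds of this form are known for particular dependency graphs [SCKD16]. They cannot hold for all algorithms. In exact arithmetic, determinant formulas give polylogarithmic $W$ and $S$ on polynomially many processors [Csa76, Ber84]. Those formulas are numerically unstable, and we show that stability is itself the obstacle.

Call an algorithm *direct* if its operation count is bounded independently of the unit roundoff $u$. Call it *$g$-stable* if, in the standard model of rounding, its normwise backward error is $O(u^{1/g})$ as $u\to0$. Sections 2 and 3 give the full definitions. Ordinary backward stability is the case $g=1$.

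**Theorem 1.** *Suppose a direct, $g$-stable algorithm computes the R-factor of $m\times n$ matrices, $m\ge n$, with costs $W\ge S\ge1$, and each processor starts with at most $M$ entries. Then*
$$g^2\,W S^3+M S^2=\Omega(n^2).\tag{1}$$
*The implied constant is absolute. The numbers of processors and operations are unrestricted.*

The algorithm may pivot, recompute, multiply matrices by fast methods, or look nothing like elimination. For example, let $g=O(1)$, $M=O(mn/P)$ and $P\ge m/n$. Then the bandwidth cost $O(n^2/(nP/m)^\delta)$ of [BDGJK18] requires $\Omega((nP/m)^{\delta/3})$ messages. The theorem extends to linear systems, inversion and randomized algorithms (Section 8.2).

The exponent in (1) is 3, where the conjecture has 1. Our second result shows that this is necessary.

**Theorem 2.** *For each integer $1\le k\le\lceil\sqrt n\rceil$ there is a direct, 1-stable QR algorithm for $n\times n$ matrices, on $n^{O(1)}$ processors with $M=1$, that has the asymptotic costs in the first row below. For $k=\lceil\sqrt n\rceil$ there is one with the costs in the second row.*

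| # words | # messages |
|---|---|
| $n^2/k^2$ | $k\log^2 n$ |
| $\sqrt n\log^2 n$ | $\sqrt n\log^2 n$ |

*More precisely, let $\varepsilon=Cn^4u$ for a suitable absolute constant $C$. If $u$ is sufficiently small in terms of $n$, and $\kappa(A)\le1/(2\varepsilon)$, the computed factors satisfy $\|\hat Q^T\hat Q-I\|\le\varepsilon$ and $\|A-\hat Q\hat R\|\le\varepsilon\|A\|$.*

By the first row, the conjectured bound fails for direct stable algorithms once $k\gg\log^2n$. By the second, $WS^a=\Omega(n^2)$ fails for every $a<3$. These algorithms do not minimize arithmetic. For $S$ strictly between polylogarithmic and $\sqrt n$, the two theorems leave a gap of a factor of about $S$ in the optimal $W$.

The main contribution is Theorem 1. Its proof builds the input one scale at a time, as
$$B_0+\tau B_1+\tau^2B_2+\cdots,$$
with one low-rank term per round of communication. Rounding errors can make every newly received word behave like a polynomial of degree $O(gS)$ in the undetermined part of the input. We show that a few such polynomials cannot certify that a matrix has low rank, no matter how they are combined locally. So the algorithm cannot resolve the later scales until it has communicated enough.

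Sections 2 and 3 fix the notion of stability and the machine. Sections 4 and 5 prove Theorem 2. Section 6 proves the statement about polynomials, and Section 7 uses it to prove Theorem 1. Section 8 covers related work, extensions and limitations.

## 2 Stable QR Decomposition

All matrices are real, $\|\cdot\|$ is the spectral norm, and $\kappa$ is the associated condition number.

A matrix $A$ is *$\varepsilon$-admissible* if it has full column rank and $\kappa(A)\le1/(2\varepsilon)$. An $n\times n$ upper triangular matrix $\hat R$ is an *$\varepsilon$-accurate R-factor* of $A$ if
$$A+\Delta A=Q\hat R,\qquad\|\Delta A\|\le\varepsilon\|A\|,$$
for some $Q$ with orthonormal columns. The singular values of $\hat R$ are then within $\varepsilon\|A\|$ of those of $A$.

Let $g\ge1$ be an integer. An algorithm is *$g$-stable* if there are $C,u_0>0$ with the following property. For every $u<u_0$, with $\varepsilon=Cu^{1/g}$, it returns an $\varepsilon$-accurate R-factor of every $\varepsilon$-admissible matrix, whatever rounding errors occur. Here $C$ and $u_0$ may depend on the algorithm and the dimensions.

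This requirement is weak, which strengthens the lower bound. The algorithm need not produce $Q$, and it may fail on numerically singular inputs. Householder and Givens QR are 1-stable [Hig02]. Taking $g>1$ allows an algorithm to lose all but a fraction $1/g$ of its digits, or equivalently to work in $g$ times the target precision.

## 3 Computation Model

We use the machine of [BDGJK18], with real words. Processors have unbounded memory and exchange point-to-point messages. An execution is a directed acyclic graph, with a path through each processor's tasks and an edge from each send to the matching receive.

The costs $W$ and $S$ bound the words and messages sent or received on every path, in every execution on an admissible input. Each processor initially holds at most $M$ entries of $A$, and entries may be replicated. Outputs may end on any processor.

The operations are $+,-,\times,/$ and $\sqrt{\ }$. In the *standard model* [Hig02], an operation returns its exact result times $1+\delta$, where $|\delta|\le u$ and $\delta$ is otherwise arbitrary. Comparisons, copies and messages are exact. Division by zero and the square root of a negative number return 0.

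A *direct* algorithm is, for given dimensions and $P$, a fixed program with a bounded number of tasks. Its real constants may depend on $u$ in any way. It may branch on comparisons, and its communication pattern may depend on the branches. Each receive names its sender.

**Lemma 1.** *Let $w=\lceil W/S\rceil$. Every execution on an admissible input can be arranged in rounds $0,\dots,2S$ as follows. Nothing is received in round 0. In each later round, a processor first receives at most $w$ words, all sent in earlier rounds, and then computes and sends without limit.*

*Proof.* Cut each receive into as few consecutive pieces of at most $w$ words as possible. Assign each task to the round given by the largest number of pieces on a path ending at that task. A piece then falls in a later round than its send and than all preceding tasks of its processor. A path contains at most $S+W/w\le2S$ pieces. ∎

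The round of a task depends only on its predecessors, so rounds can be generated one after another.

For the upper bounds we use fresh processors at each stage, and copy each word along a binary tree to the processors that need it. A batch of matrix products or entrywise operations then costs $O(\log n)$ words and messages, with one processor per scalar operation. Gathering $B\le n^{O(1)}$ words onto one processor, or scattering them from it, costs $O(B)$ words and $O(\log n)$ messages on a binomial tree [BDGJK18, Lemma 1].

## 4 Block Inversion

In Sections 4 and 5 we fix $n$ and $k$, let $u\to0$, and put
$$b=\lceil n/k^2\rceil,\qquad r=kb,\qquad s=u^{1/(\lambda k)}.$$
Here $\lambda$ is a large absolute integer, chosen in Section 5.1. Constants in $O(\cdot)$ are absolute and, in exponents of $s$, independent of $\lambda$. Constants in $O_n(\cdot)$ may depend on $n$. Any $O_n(1)$ factor is at most $1/s$ for small $u$.

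We want to invert an $r\times r$ matrix of condition number $O(1/s)$ while gathering only $O(r^2/k)$ words. We use the block Krylov–Hankel reduction from computer algebra [EGGSV07]. For an $r\times r$ matrix $\Gamma$ and an $r\times b$ matrix $V$, let
$$H'=\Gamma^TH\Gamma,\qquad K=[\,V,\ H'V,\ \dots,\ H'^{\,k-1}V\,],\qquad T=K^TH'K.$$
If $H$ is symmetric, $T$ is block Hankel, with only $2k-1$ distinct blocks $V^TH'^{\,j}V$. If $H$, $\Gamma$ and $K$ are nonsingular, then
$$H^{-1}=(\Gamma K)\,T^{-1}(\Gamma K)^T.\tag{2}$$

Bounds on the conditioning of random block Krylov matrices appear in [PV21, Nie22]. The following version has a short proof because its constant may depend on $r$.

**Lemma 2.** *There are a constant $c(r)>0$ and a list of $O(r^2\log2r)$ pairs $(\Gamma,V)$, with $\|\Gamma-I\|\le1/2$, such that the following holds. For every $s\in(0,1]$ and every symmetric $H$ with spectrum in $[s/2,4]$, some pair gives $\sigma_{\min}(K)\ge c(r)s^{k-1}$.*

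*Proof.* In this proof $c,c'$ denote positive constants depending only on $r$. Write $\|q\|$ for the largest absolute coefficient of a polynomial $q$. For polynomials of bounded degree on a fixed box, a uniformly random point satisfies $|q|\ge c\|q\|$ with probability at least $3/4$. This follows from compactness of the set $\|q\|=1$.

Draw the entries of $\Gamma-I$ uniformly from $[-1/(2r),1/(2r)]$ and those of $V$ from $[-1,1]$. The eigenvalues $\theta_i$ of $H'$ lie in $[s/8,9]$.

*Eigenvalue gaps.* Let $q(\Gamma)$ be the discriminant of the characteristic polynomial of $\Gamma^TH\Gamma$. It is a nonzero polynomial in $\Gamma$. Suppose two eigenvalues $\theta\le\theta'$ differ by $\alpha\le s$, and let $x$ be a unit eigenvector for $\theta$. Replacing $\Gamma$ by
$$\Gamma\big(I+(\sqrt{\theta'/\theta}-1)xx^T\big)$$
creates a double eigenvalue and moves $\Gamma$ by $O(\alpha/s)$. Hence $|q(\Gamma)|\le c'\|q\|\alpha/s$. So with probability at least $3/4$, all gaps are at least $cs$.

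*The Krylov matrix.* Fix such a $\Gamma$ and pass to an orthonormal eigenbasis of $H'$. Then $K$ has entry $v_{ij}\theta_i^{\,l}$ in row $i$ and column $(j,l)$. Laplace expansion gives
$$\det K=\sum_{(I_1,\dots,I_b)}\pm\prod_{j=1}^b\Big(\operatorname{Vand}(I_j)\prod_{i\in I_j}v_{ij}\Big).$$
The sum is over ordered partitions of the rows into sets of size $k$, and $\operatorname{Vand}(I)$ is the Vandermonde determinant of $\{\theta_i:i\in I\}$. Distinct partitions give distinct monomials in the $v_{ij}$.

The minor omitting row $i$ and column $(j,l)$ has the same expansion over the remaining rows, with two changes. Now $|I_j|=k-1$, and $\operatorname{Vand}(I_j)$ is multiplied by a bounded elementary symmetric function of the $\theta$'s. Adding $i$ to $I_j$ multiplies $|\operatorname{Vand}(I_j)|$ by at least $(cs)^{k-1}$. As polynomials in $V$, therefore,
$$\|\text{minor}\|\le c's^{1-k}\,\|\det K\|.$$
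The change of basis alters these norms by bounded factors. By Cramer's rule, with probability at least $9/16$ overall,
$$s^{2k-2}\,\|\operatorname{adj}K\|_F^2<c'(\det K)^2.\tag{3}$$

*A fixed list.* Condition (3) is one polynomial inequality, of degree $O(r^2)$ in the $O(r^2)$ parameters $(H,s)$. The sets of pairs $(\Gamma,V)$ that it defines form a family of VC dimension $O(r^2\log2r)$ [GJ95]. By the $\epsilon$-net theorem [HW87], some list of that size meets every member of probability at least $1/2$. ∎

**Lemma 3.** *A symmetric $r\times r$ matrix $H$ with spectrum in $[s/2,4]$ can be inverted with error at most $s^{-O(k)}u$, using $O(\log^2n)$ messages and $O(kb^2+\log^2n)$ words. If $b=1$, then $O(\log^2n)$ words suffice.*

*Proof.* Treat all pairs of Lemma 2 in parallel. For each pair, form $K$ and the blocks of $T$ by repeated doubling. This takes $O(\log 2k)$ batches of products and has error $O_n(u)$.

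Gather the $2k-1$ blocks onto each of $k$ processors. The $j$th of these inverts $T$ by Householder QR and scatters block column $j$ of the result, which has $kb^2$ words. Evaluating (2) then gives a candidate inverse $Y$.

A pair as in Lemma 2 has $\|T^{-1}\|\le s^{-O(k)}$, so its candidate has error at most $s^{-O(k)}u$. Discard the candidates whose computed norm $\|Y\|_F$ exceeds $s^{-2}$. The good candidate survives. Among the survivors, select by a tournament the one with the least computed residual $\|I-HY\|_F$. These residuals are computed to within $O_n(s^{-2}u)$ and a factor $1+O_n(u)$. So the winner has residual, and hence error, at most $s^{-O(k)}u$.

If $b=1$, then $r=k$, and we use Cramer's rule instead. Berkowitz's algorithm [Ber84] computes the determinant and cofactors without division, in $O(\log 2k)$ batches of matrix products. Its absolute errors are therefore $O_n(u)$. Since $\det H\ge(s/2)^k$, the inverse has error at most $s^{-O(k)}u$. ∎

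## 5 Pipelined QR

Algorithm 1 repeats the shifted CholeskyQR step of [FKNYY20] with an unusually large shift. Each pass then has a Gram matrix of condition number $O(1/s)$, which Lemma 3 can handle. We need $O(k)$ passes, and each pass visits up to $k$ panels in sequence, but the passes can overlap.

**Algorithm 1.** Let $J=4\lambda k$. Put $s_j=s$ for $j\le J$, and $s_{J+1}=0$.

1. $X\leftarrow A/(2\|A\|_F)$.
2. For $j=1,\dots,J+1$:
   - (a) $G\leftarrow X^TX+s_jI$.
   - (b) Compute the Cholesky factor $R_j$ of $G$, and $Z=R_j^{-1}$.
   - (c) $X'\leftarrow XZ$.
   - (d) $X\leftarrow X'+(X-X'R_j)Z$.
3. Let $N$ be upper triangular with $N+N^T=X^TX-I$.
4. Return $Q=X-XN$ and $R=\operatorname{triu}(Q^TA)$.

Symmetric matrices are stored by their upper triangles, and structural zeros are never computed.

### 5.1 Panel Step

Split the columns into at most $k$ panels of width at most $r$. Let the index 2 denote the current panel and the index 1 all preceding panels. In step (b) we evaluate
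$$R_{12}=Z_{11}^TG_{12},\qquad H=G_{22}-R_{12}^TR_{12},$$
then $Z_{22}$ as described next, and then
$$R_{22}=\operatorname{triu}(Z_{22}^TH),\qquad Z_{12}=-Z_{11}R_{12}Z_{22}.$$

Let $H_l$ be the leading $l\times l$ block of $H$. The nonzero part of column $l$ of $Z_{22}$ is $y/\sqrt{y_l}$, where $y=H_l^{-1}e_l$. We obtain all the $H_l^{-1}$ in parallel from Lemma 3, padding with an identity block.

**Lemma 4.** *If $\|X\|=O(1)$ and the exact matrix $X^TX+s_jI$ has spectrum in $[s,2]$, then the computed $R_j$ and $Z$ have errors at most $u^{3/4}$.*

*Proof.* The exact Schur complement $H$ also has spectrum in $[s,2]$. All exact quantities above have norm $O(1/s)$, and $y_l\ge1/2$. Thus each formula is $s^{-O(1)}$-Lipschitz within distance $s^{O(1)}$ of its exact arguments. While the errors stay that small, the error $e_i$ after $i$ panels obeys
$$e_i\le s^{-O(1)}e_{i-1}+s^{-O(k)}u.$$
There are at most $k$ panels, so $e_i\le s^{-ck}u=u^{1-c/\lambda}$ for an absolute $c$. A sufficiently large $\lambda$ makes this at most $u^{3/4}$ and keeps the errors in the required range. ∎

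We also take $\lambda\ge24$, so that $O_n(u^{3/4}/s)\le u^{2/3}$ for small $u$.

### 5.2 One Pass

**Lemma 5.** *Under the hypotheses of Lemma 4, the new iterate $X^+$ and the computed factor $\hat R_j$ satisfy*
$$X^+\hat R_j=X+F,\qquad\|F\|\le\eta:=O(n^2u).\tag{4}$$

*Proof.* Hats denote computed quantities. Since $\|XZ\|\le1$, Lemma 4 gives
$$\|\hat X'\|\le2,\qquad\|\hat Z\hat R_j-I\|\le u^{2/3},\qquad\|X-\hat X'\hat R_j\|\le u^{2/3}.$$
The computed residual is $\hat E=X-\hat X'\hat R_j+F_1$, and $X^+=\hat X'+\hat E\hat Z+F_2$. The usual bounds for sums and products give $\|F_1\|,\|F_2\|=O(n^2u)$, because $\hat E\hat Z$ is small. Hence
$$X^+\hat R_j=X+F_1+\hat E(\hat Z\hat R_j-I)+F_2\hat R_j,$$
and the third term is $O(u^{4/3})$. ∎

By (4) and Lemma 4,
$$X^+=(X+F)\,Z\,\big(I+O(u^{2/3})\big).\tag{5}$$
The singular values of $XZ$ are $\sigma/\sqrt{\sigma^2+s_j}$, where $\sigma$ ranges over those of $X$. Therefore $\|X^+\|\le1+O(u^{2/3})$.

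Suppose $j\le J$ and $\sigma:=\sigma_{\min}(X)\ge2\eta$. Writing $X+F=(I+FX^{-1})X$ in (5) gives
$$\sigma_{\min}(X^+)\ge\frac{\sigma}{3\sqrt{\sigma^2+s}}\ge\min\big(\sigma s^{-1/4},\,1/5\big).\tag{6}$$

### 5.3 Concluding the Analysis

*Proof of Theorem 2.* If $C$ is large enough, an admissible input has $\sigma_{\min}(X)\ge\max(2\eta,u)$ after step 1. Since $s^{-J/4}=1/u$, inequality (6) gives $\sigma_{\min}(X)\ge1/5$ after $J$ passes. So Lemma 4 also applies to the unshifted pass. By (5), that pass leaves $\|X^TX-I\|=O(u^{2/3})$.

Steps 3 and 4 cancel this deviation to first order. They give $\hat Q=X(I-\hat N)+O(nu)$ and $\hat Q^T\hat Q=I+O(n^2u)$.

Each $\hat R_j$ has norm at most $1+s$, so any product of these factors has norm at most 2 for small $u$. Telescoping (4) over the $O(\sqrt n)$ passes and undoing step 1, we get
$$A=\hat QR_*+O(n^3u\|A\|),$$
where $R_*$ is upper triangular and $\|R_*\|=O(\sqrt n\|A\|)$. Taking the upper triangle multiplies a norm by at most $\sqrt n$, so $\hat R=R_*+O(n^{7/2}u\|A\|)$. This proves the error bounds. Replacing $\hat Q$ by its orthogonal polar factor gives 1-stability.

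For the costs, note that $R_j$ and $Z$ are upper triangular. Panel $i$ of pass $j$ therefore needs only panels at most $i$ of pass $j-1$, and earlier panels of pass $j$. We process all pairs $(i,j)$ with the same sum simultaneously, in $O(k)$ waves.

A wave consists of $O(1)$ batches of products and one batch of calls to Lemma 3. Thus $S=O(k\log^2n)$ and
$$W=O(k^2b^2+k\log^2n)=O(n^2/k^2).$$
If $k=\lceil\sqrt n\rceil$, then $b=1$, and the second part of Lemma 3 gives $W=O(k\log^2n)$. ∎

## 6 Polynomials That Detect Low Rank

We turn to the lower bound. A processor may apply a function of very high degree to the words it holds, so degree cannot measure its progress. We use a quantity that depends only on those words.

For a polynomial $h$ over a field of characteristic zero, define
$$\mu(h)=\max_{\Pi}\ \dim\operatorname{span}\{\nabla h(X):X\in\Pi\},$$
where $\Pi$ ranges over the affine planes in the space of variables. Invertible linear changes of variables preserve $\mu$.

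The span above is also the span of the coefficient vectors of $\nabla h$ restricted to $\Pi$. So for polynomials of bounded degree, the condition $\mu(h)\le\mu_0$ says that certain polynomials in the coefficients of $h$ vanish. In particular, $\mu$ cannot increase under limits or under specialization of the coefficients.

**Lemma 6.** *If $h$ is a polynomial in $f_1,\dots,f_L$, and $f_i$ has degree at most $d_i$, then $\mu(h)\le\sum_i\binom{d_i+1}{2}$.*

*Proof.* By the chain rule, $\nabla h(X)$ is a linear combination of the $\nabla f_i(X)$. On a plane, $\nabla f_i$ is a vector-valued polynomial in two variables, with at most $\binom{d_i+1}{2}$ coefficients. ∎

**Lemma 7.** *If a nonzero real polynomial $h$ on $n\times n$ matrices vanishes on all matrices of rank at most $r$, then $\mu(h)\ge\binom{r+2}{2}$.*

*Proof.* We first degenerate $h$ to a product of leading principal minors $\Delta_j$. A degeneration of this kind is due to Andrews and Forbes [AF22]. We include a direct argument.

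Write
$$h(G\operatorname{diag}(d)H)=\sum_\alpha c_\alpha(G,H)\,d^\alpha.$$
This vanishes whenever at most $r$ of the $d_i$ are nonzero. So every $\alpha$ with $c_\alpha\not\equiv0$ has more than $r$ nonzero entries. Fix invertible $G,H$ at which all these $c_\alpha$ are nonzero. Choose integers $\omega_1<\dots<\omega_n$ such that $\omega\cdot\alpha$ has a unique minimizer among these exponents, and from now on let $\alpha$ denote it. Put $\Theta=\operatorname{diag}(\theta^{\omega_i})$.

If all $\Delta_j(X)$ are nonzero, then $X=L\operatorname{diag}(d)U$, with unit triangular $L,U$ and $d_j=\Delta_j/\Delta_{j-1}$. Then
$$\Theta X\Theta=(\Theta L\Theta^{-1})\operatorname{diag}(\theta^{2\omega_i}d_i)(\Theta^{-1}U\Theta),$$
and both outer factors tend to $I$ as $\theta\to0$. Hence
$$\theta^{-2\omega\cdot\alpha}\,h(G\Theta X\Theta H)\ \longrightarrow\ c_\alpha(G,H)\,h_0(X),\qquad h_0=\prod_j\Delta_j^{\alpha_j-\alpha_{j+1}},$$
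with $\alpha_{n+1}=0$.

Polynomials of bounded degree that converge on an open set converge coefficientwise. So $h_0$ is a polynomial and $\mu(h_0)\le\mu(h)$. The $\Delta_j$ are distinct irreducible polynomials, so $\alpha_1\ge\dots\ge\alpha_p>0$, where $p\ge r+1$ is the last index with $\alpha_p\ne0$.

Now let $\Pi$ be the plane of upper bidiagonal matrices with superdiagonal entries $-1$ and diagonal entries $\ell_i=x+iy+i^2$. No two of the lines $\ell_i=0$ are parallel, and no three are concurrent. For $a\le b\le j$, entry $(a,b)$ of the inverse of the leading $j\times j$ block is $1/(\ell_a\cdots\ell_b)$. On $\Pi$, therefore,
$$\frac1{h_0}\frac{\partial h_0}{\partial X_{ba}}=\frac{\alpha_b}{\ell_a\cdots\ell_b}\qquad(1\le a\le b\le p).$$

These $\binom{p+1}2$ functions are linearly independent. Given a nontrivial relation, choose an interval $[a,b]$ that is maximal among those with a nonzero coefficient. Multiply by $\ell_1\cdots\ell_p$ and evaluate where $\ell_a=\ell_b=0$, taking a general point of the line if $a=b$. Only intervals containing $[a,b]$ contribute, so exactly one nonzero term remains, a contradiction. Thus $\mu(h_0)\ge\binom{p+1}2\ge\binom{r+2}2$. ∎

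## 7 The Adversary

### 7.1 Infinitesimal Precision

A *Puiseux series* is a formal sum $\sum_e a_e\tau^e$ whose exponents are rational, bounded below, and have a common denominator. Those with real coefficients form a real closed field $\mathbb K$, in which $\tau$ is a positive infinitesimal. By the Tarski–Seidenberg principle, $\mathbb K$ satisfies the same first-order statements with real parameters as $\mathbb R$ [BPR06].

For a direct algorithm, the following is such a statement:

> For every $u\in(0,u_0)$ there are program constants such that every execution on an admissible input respects the costs $W,S$ and returns an accurate R-factor.

We may therefore take $u$ to be a power of $\tau$, and work with constants, inputs and rounding errors in $\mathbb K$.

Let $X$ and $Y$ be $n\times n$ matrices of indeterminates. We use two rings of Puiseux series:

- $\mathcal P$, whose coefficients are real polynomials in $X$;
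- $\mathcal R$, whose coefficients are real formal power series in $Y$.

For $a\ne0$, let $\operatorname{ord}a$ be its least exponent and $\bar a$ the corresponding *leading coefficient*. We write $O(\tau^e)$ for a series of order at least $e$.

An element $a\in\mathcal R$ is a unit exactly when $\bar a(0)\ne0$. Its *leading term* is then $\bar a(0)\tau^{\operatorname{ord}a}$, and its sign is that of $\bar a(0)$. A positive unit has a positive square root in $\mathcal R$.

Two injective substitutions connect the rings.

- *Centering* at a real matrix $B$ sets $X=B+Y$. It maps $\mathcal P$ to $\mathcal R$ and preserves orders.
- *Zooming* sets $Y=\tau X$. It maps $\mathcal R$ to $\mathcal P$, never lowers an order, and preserves the leading term of a unit.

Fix positive integers $N,D,w,r$ with
$$2(M+Nw+2wD^2)\le r^2,\qquad r<n.\tag{7}$$
Let $\Bbbk_*$ be a countable subfield of $\mathbb R$ containing all coefficients of the program constants. Choose the following real numbers, algebraically independent over $\Bbbk_*$:

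- the entries of $n\times r$ matrices $U_t,V_t$, for $0\le t\le N$;
- numbers $\xi_{t,1},\xi_{t,2},\dots$, one for each operation that round $t$ might perform.

Put $B_t=U_tV_t^T$, with the entries chosen small enough that $\|B_t\|\le1/4$.

Let $\Bbbk_t$ be the field of reals algebraic over the field generated by $\Bbbk_*$, the entries of $U_i,V_i$ for $i<t$, and the $\xi_{i,j}$ for $i\le t$. Let $\mathcal K_t\subset\mathbb K$ be the field of series with coefficients in $\Bbbk_t$. The entries of $U_t$ and $V_t$ are algebraically independent over $\Bbbk_t$.

**Lemma 8.** *Let $A^\circ=\sum_{t=0}^N\tau^tB_t$, and consider rounds with at most $w$ received words per processor. For every matrix $E$ over $\mathbb K$ with $\|E\|\le1$, rounds $0,\dots,N$ have an execution on the input $A^\circ+\tau^{N+1}E$ in which all rounding errors satisfy $|\delta|\le\tau^{D-1}$. These executions can be chosen so that the branches taken, and the leading term of every word, do not depend on $E$.*

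We prove this by induction on the rounds. At the start of round $t$ the input is
$$A=\sum_{i<t}\tau^iB_i+\tau^tX,$$
and each word is an element of $\mathcal P$. Every substitution is applied to everything constructed so far.

The *origin* of a word is the input entry, constant or operation of which it is a copy. For each word $a$ held by a processor, the adversary keeps a *proxy*
$$\tilde a=a\,\big(1+O(\tau^{2D})\big).$$
On one processor, words of the same origin have the same proxy. Constants, and words originating on that processor, are their own proxies. The adversary will compute with proxies and charge the discrepancy to rounding.

The induction hypothesis applies once the words of round $t$ have been received. All series in it have coefficients over $\Bbbk_t$.

**(H1)** Every word created so far is zero, or becomes a unit on centering at $B_t$.

**(H2)** Each processor has *coordinates* $z_1,\dots,z_{n^2}\in\mathcal P$ of order 0, whose leading coefficients are linearly independent linear forms in $X$. It also has a list $f$ of at most $M+tw$ polynomials in $z$ over $\mathcal K_t$. At most $w$ of them are arbitrary polynomials of degree less than $2D$, and the rest are coordinates $z_i$. All its proxies are algebraic over $\mathcal K_t(f)$.

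The coordinates are algebraically independent over $\mathcal K_t$, because their leading coefficients are. Number the operations of a round processor by processor. The construction will never use $\xi_{t,i}$ before the $i$th operation of round $t$.

### 7.2 Base Case

In round 0 we have $A=X$. The entries of $B_0$ are nonzero, so (H1) holds. For (H2), let the coordinates be the entries of $X$, and let $f$ list the entries that the processor owns.

### 7.3 Inductive Case

Assume (H1) and (H2) for round $t$, and consider one processor.

**Step 1: no local computation is singular at $B_t$.** Let $h$ be a nonzero element of $\mathcal K_t[f]$, viewed as a polynomial in $z$. Lemma 6 and (7) give
$$\mu(h)\le M+Nw+2wD^2\le r^2/2.$$
The leading coefficient $\bar h\in\Bbbk_t[X]$ arises from $h$ by scaling with a power of $\tau$, specializing to $\tau=0$, and making an invertible linear change of variables. Hence $\mu(\bar h)\le r^2/2$.

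By Lemma 7, $\bar h(UV^T)$ is a nonzero polynomial in the entries of $n\times r$ matrices $U,V$. Its coefficients lie in $\Bbbk_t$, so
$$\bar h(B_t)\ne0.\tag{8}$$

Center at $B_t$. By (8), every nonzero element of $\mathcal K_t[f]$ becomes a unit, so the field $\mathcal F=\mathcal K_t(f)$ embeds in $\mathcal R$. Let $\mathcal E$ be the set of elements of $\mathcal R$ that are algebraic over $\mathcal F$. It is a domain algebraic over a field, so it is a field. Thus all its nonzero elements are units of $\mathcal R$. It contains the processor's proxies, and it is closed under square roots of positive elements.

**Step 2: rounding errors.** Suppose the $i$th operation of the round is $a\circ b$ on this processor. Define its result to be
$$(\tilde a\circ\tilde b)\,(1+\xi_{t,i}\tau^D)\in\mathcal E,\tag{9}$$
and likewise for a square root. The result is zero or a unit. We must show that it equals $(a\circ b)(1+O(\tau^D))$.

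For products, quotients and square roots this is immediate. It is also immediate for $a\pm b$ if an operand is zero, if both are constants, or if they have the same origin. In all other cases we claim that
$$\operatorname{ord}(a\pm b)\le e+D,\qquad e=\min(\operatorname{ord}a,\operatorname{ord}b).\tag{10}$$
This is clear if the orders differ, so assume they are equal.

If neither operand is the result of an operation, then one is an input entry, and the other is a different entry or a constant. The leading terms cannot cancel, by the choice of $B_0$.

Otherwise, let $a$ be the operand produced by the later operation, counting inputs and constants as earliest. By (9), $a=a_0+\xi\tau^Da_0$. The coefficients of $a_0$ and $b$ are algebraic over $\Bbbk_*$, the entries of the $U_j,V_j$, and the earlier $\xi$'s. This remains true after any intervening substitutions, and $\xi$ is transcendental over that field. The coefficient of $\tau^{e+D}$ in
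$$a\pm b=(a_0\pm b)+\xi\tau^Da_0$$
has the form $\beta+\xi\bar a_0$, with $\beta$ and $\bar a_0\ne0$ defined over that field. It is therefore nonzero, which proves (10).

Now $\tilde a\pm\tilde b=a\pm b+O(\tau^{e+2D})$. By (10), the element $\tilde a\pm\tilde b$ of $\mathcal E$ has order at most $e+D$. It is therefore a unit, and
$$a\pm b=(\tilde a\pm\tilde b)\big(1+O(\tau^D)\big),$$
as required.

The same argument shows that $a-b$ is always zero or a unit. We resolve a comparison of $a$ and $b$ by its sign. This defines the whole round.

**Step 3: new coordinates.** We next show that, near $B_t$, the processor's information can be described by coordinate functions. This is why old words cost only 1 each in Lemma 6, while new words cost up to $2D^2$.

Let $m'\le M+tw$ be the transcendence degree of $\mathcal F$ over $\mathcal K_t$. Extend orders and leading coefficients multiplicatively to $\mathcal K_t(z)$. The leading coefficients of elements of $\mathcal F$, together with 0, form a field $\bar{\mathcal F}\subset\Bbbk_t(X)$. Choose $y_1,\dots,y_{m''}\in\mathcal F$ of order 0 whose leading coefficients form a transcendence basis of $\bar{\mathcal F}$ over $\Bbbk_t$.

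We claim that $m''=m'$. Taking leading coefficients turns a nontrivial algebraic relation into a nontrivial relation among leading coefficients. So the $y_i$ are independent over $\mathcal K_t$, and $m''\le m'$. Conversely, some $n^2-m''$ of the forms $\bar z_i$ are independent over $\bar{\mathcal F}$. The corresponding $z_i$ are then independent over $\mathcal F$, so $n^2-m''\le n^2-m'$. This proves the claim. In particular, all of $\mathcal E$ is algebraic over $\mathcal K_t(y)$.

By (8), every nonzero element of $\bar{\mathcal F}$ is finite and nonzero at $B_t$. Hence the numbers $\bar y_i(B_t)$ are algebraically independent over $\Bbbk_t$, and so are the rational functions $\bar y_i(UV^T)$. By the Jacobian criterion, their Jacobian with respect to $(U,V)$ has rank $m'$. It keeps this rank at the generic point $(U_t,V_t)$. By the chain rule, the gradients $\nabla\bar y_i(B_t)$ are linearly independent.

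View the $y_i$ in $\mathcal R$, and put $Z_i=y_i-y_i|_{Y=0}$. Append suitable entries of $Y$ to obtain a tuple $Z=(Z_1,\dots,Z_{n^2})$ with the following properties:

- its members are power series in $Y$ and a root of $\tau$;
- it vanishes at $Y=0$;
- its Jacobian with respect to $Y$ is invertible at $\tau=0$, $Y=0$.

All proxies of the processor are algebraic over $\mathcal K_{t+1}(Z_1,\dots,Z_{m'})$.

**Step 4: zooming and receiving.** Suppose $t<N$. Zoom, and take $z=Z/\tau$ as the new coordinates. They have the form required by (H2). Every nonzero word was a unit, so it now has a nonzero constant as its leading coefficient. This gives (H1).

Consider a nonzero word $a$ of order $e$ that arrives in round $t+1$, and whose origin is new to the processor. It was sent by the end of round $t$, so it was a unit of $\mathcal R$. By the formal inverse function theorem, $Y$ is a power series in $Z$ and a root of $\tau$. Hence, for some $q$,
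$$a=\tau^e\,\psi(\tau^{1/q},\tau z),$$
where $\psi$ is a power series with nonzero constant term.

Delete from $\psi$ the terms of degree at least $2D$ in $z$, and let $\tilde a$ be the result. It is a polynomial in $z$ over $\mathcal K_{t+1}$, of degree less than $2D$, and $\tilde a=a(1+O(\tau^{2D}))$. Let the new list $f$ consist of $z_1,\dots,z_{m'}$ and these at most $w$ proxies. This gives (H2) and completes the induction.

*Proof of Lemma 8.* After Step 2 of round $N$, the input is $A^\circ+\tau^NY$. Substitute $Y=\tau E$. The entries of $E$ have nonnegative order, so this is a ring homomorphism from $\mathcal R$ to $\mathbb K$. It lowers no order and preserves the leading terms of units. Every relative error is $O(\tau^D)$, and hence at most $\tau^{D-1}$ in magnitude. Every comparison has the outcome chosen in Step 2. ∎

### 7.4 Concluding the Analysis

*Proof of Theorem 1.* Fixing the last $m-n$ rows to zero reduces the problem to $n\times n$ inputs. Take
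$$N=2S,\qquad w=\lceil W/S\rceil,\qquad D=2g(N+2)+1,\qquad u=\tau^{D-1}.$$
Let $r$ be the least integer satisfying the first inequality in (7). Since $w\le2W/S$, we have $r^2=O(M+g^2SW)$. It therefore suffices to prove that $(N+1)r>n/2$.

Suppose not. Then Lemma 8 applies, $\operatorname{rank}A^\circ\le n/2$, and $\|A^\circ\|\le1/2$. Put $\rho=\tau^{N+1}$. The permitted backward error is $\varepsilon=C\tau^{2N+4}$, so $\sqrt\varepsilon/\rho$ is infinitesimal.

Take a singular value decomposition $A^\circ=Q_1\Sigma Q_2^T$ over $\mathbb K$, and set
$$A_\sigma=A^\circ+\sigma Q_1Q_2^T,\qquad\sigma\in\{\rho,\,2\varepsilon\}.$$
Both matrices have norm at most 1. All singular values of $A_\sigma$ are at least $\sigma$, and at least half of them equal $\sigma$. So both inputs are admissible, and both have the form in Lemma 8. By Lemma 1, the two executions finish by round $N$. Corresponding entries of their outputs thus have the same leading terms.

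For $\sigma=\rho$, every diagonal entry of the computed factor satisfies
$$|\hat r_{jj}|\ge\sigma_{\min}(\hat R)\ge\rho-\varepsilon.$$
For $\sigma=2\varepsilon$, at least half the singular values of $\hat R$ are at most $3\varepsilon$, and all are at most 2. Hence $|\det\hat R|\le(6\varepsilon)^{n/2}$, and some $j$ has
$$|\hat r_{jj}|\le\sqrt{6\varepsilon}.$$
For this $j$ the two leading terms differ, a contradiction. ∎

## 8 Discussion

### 8.1 Comparison With Earlier Work

Table 1 compares the results for square matrices.

| algorithm or bound | # words | # messages | arithmetic optimal? |
|---|---|---|---|
| CAQR [DGHL12] | $n^2/P^{1/2}$ | $P^{1/2}\log^2P$ | yes |
| 3D-CAQR-EG [BDGJK18] | $n^2/P^\delta$ | $P^\delta\log^2P$ | yes |
| Theorem 2, first row | $n^2/k^2$ | $k\log^2n$ | no |
| Theorem 2, second row | $\sqrt n\log^2n$ | $\sqrt n\log^2n$ | no |
| Theorem 1 ($g=O(1)$, $M=O(WS)$) | $\Omega(n^2/S^3)$ | $S$ | not assumed |

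*Table 1: Asymptotic costs. The first two rows are as reported in [BDGJK18], under the restrictions on $P$ stated there.*

Tiskin's elimination algorithm [Tis07] and the 3D CholeskyQR2 algorithm of Hutter and Solomonik [HS19] also have a bandwidth–latency product of $n^2$, up to logarithmic factors.

The bounds of [BDHS11] concern algorithms that perform the classical triple loop. The tradeoffs of Solomonik, Carson, Knight and Demmel [SCKD16] concern prescribed dependency graphs. For Gaussian elimination they have the stronger form $WS=\Omega(n^2)$. Theorem 1 replaces such structural hypotheses with a requirement on the output. We know of no earlier bandwidth–latency tradeoff derived from normwise stability alone.

Demmel [Dem92] documented the tension between parallelism and stability. Leoncini, Manzini and Margara [LMM99] supported it by proving that Householder and Givens QR are P-complete. Stability has been used as a hypothesis for lower bounds by Miller [Mil75], and rounding errors are treated as adversarial variables in [DDH06]. Measuring a polynomial by the dimension of a family of its restrictions is in the spirit of Kalorkoti's formula bound [Kal85].

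### 8.2 Other Lower Bounds

Lemma 8 does not refer to the problem being solved, which gives the following extensions.

**Corollary 1.** *Let $\varepsilon=Cu^{1/g}$. The bound (1) also holds for direct algorithms that, for all small $u$ and all $\varepsilon$-admissible $n\times n$ matrices, do one of the following:*

1. *compute $A^{-1}$ with normwise relative error at most $1/2$;*
2. *solve $Ax=e_1$ with backward error at most $\varepsilon\|A\|$ in $A$;*
3. *draw finitely many random constants, respect the costs for every draw, and with probability at least $2/3$ return an $\varepsilon$-accurate R-factor for all rounding errors.*

*Proof.* Use the two inputs $A_\sigma$ of Section 7.4.

In case 1, the norm of the output is within a factor of 2 of $1/\sigma$. The two outputs cannot have the same leading terms.

In case 2, $\|\hat x\|\le2/\rho$ when $\sigma=\rho$. By genericity, some real unit vector $y$ with $y_1\ne0$ is orthogonal to the columns of all the $U_t$. Then $\|y^TA_\sigma\|=\sigma$. When $\sigma=2\varepsilon$, this gives $|y_1|\le3\varepsilon\|\hat x\|$. Again the leading terms differ.

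In case 3, the sets of successful draws form a semialgebraic family indexed by $A$. Its VC dimension is bounded independently of $u$. By uniform convergence [VC71], for each $u$ there is a list of draws, of length independent of $u$, of which more than half succeed on every admissible input. Run these copies on disjoint processors. This is a deterministic direct algorithm with the same $W$, $S$ and $M$. Some copy succeeds on both inputs, and Section 7.4 applies to that copy. ∎

Case 1 covers logarithmically stable inversion in the sense of [DDH07], with $g$ polylogarithmic in $n$. It also bounds the precision that a low-latency method must use. An inversion algorithm with $M,W=O(n^2/P^{2/3})$ and $S$ polylogarithmic in $P$ needs $g\ge P^{1/3}/\operatorname{polylog}P$ for large $P$.

### 8.3 Limitations and Extensions

Both theorems concern the limit $u\to0$. Theorem 1 says nothing about one fixed precision, or about iterations whose length grows with the precision. Newton's iteration, for example, inverts an admissible matrix with $O(\log(n/u))$ matrix products [PR85]. Nor does the theorem cover arguments that use bit-level properties of floating-point numbers, except that simulated $g$-fold precision is accounted for by $g$.

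The algorithms of Theorem 2 are not practical. They use many processors, rely on the nonexplicit list of Lemma 2, and assume a numerically nonsingular input. They do not refute the conjecture of [BDGJK18] if it is restricted to algorithms with $O(n^3/P)$ operations.

The main remaining question is the exact curve between its two ends. Up to logarithmic factors, for $S\le\sqrt n$ the optimal bandwidth cost lies between $n^2/S^3$ and $n^2/S^2$. The gap has an algebraic counterpart. Suppose a nonzero polynomial in $w$ polynomials of degree $D$ vanishes on all matrices of rank $r\ge D$. Lemmas 6 and 7 give $w=\Omega(r^2/D^2)$, while the determinant of a block Hankel matrix achieves $w=O(r^2/D)$. We do not know which is closer to the truth.

## References

[AF22] R. Andrews and M. A. Forbes. Ideals, determinants, and straightening: proving and using lower bounds for polynomial ideals. *STOC*, 2022. arXiv:2112.00792.

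[BDGJK18] G. Ballard, J. Demmel, L. Grigori, M. Jacquelin, and N. Knight. A 3D parallel algorithm for QR decomposition. *SPAA*, 2018. arXiv:1805.05278.

[BDHS11] G. Ballard, J. Demmel, O. Holtz, and O. Schwartz. Minimizing communication in numerical linear algebra. *SIAM J. Matrix Anal. Appl.* 32, 2011.

[Ber84] S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Inform. Process. Lett.* 18, 1984.

[BPR06] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[Csa76] L. Csanky. Fast parallel matrix inversion algorithms. *SIAM J. Comput.* 5, 1976.

[DDH06] J. Demmel, I. Dumitriu, and O. Holtz. Toward accurate polynomial evaluation in rounded arithmetic. In *Foundations of Computational Mathematics, Santander 2005*. Cambridge, 2006.

[DDH07] J. Demmel, I. Dumitriu, and O. Holtz. Fast linear algebra is stable. *Numer. Math.* 108, 2007.

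[Dem92] J. Demmel. Trading off parallelism and numerical stability. LAPACK Working Note 52, 1992.

[DGHL12] J. Demmel, L. Grigori, M. Hoemmen, and J. Langou. Communication-optimal parallel and sequential QR and LU factorizations. *SIAM J. Sci. Comput.* 34, 2012.

[EGGSV07] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and G. Villard. Faster inversion and other black box matrix computations using efficient block projections. *ISSAC*, 2007.

[FKNYY20] T. Fukaya, R. Kannan, Y. Nakatsukasa, Y. Yamamoto, and Y. Yanagisawa. Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices. *SIAM J. Sci. Comput.* 42, 2020.

[GJ95] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[Hig02] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.

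[HS19] E. Hutter and E. Solomonik. Communication-avoiding CholeskyQR2 for rectangular matrices. *IPDPS*, 2019. arXiv:1710.08471.

[HW87] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

[Kal85] K. A. Kalorkoti. A lower bound for the formula size of rational functions. *SIAM J. Comput.* 14, 1985.

[LMM99] M. Leoncini, G. Manzini, and L. Margara. Parallel complexity of numerically accurate linear system solvers. *SIAM J. Comput.* 28, 1999.

[Mil75] W. Miller. Computational complexity and numerical stability. *SIAM J. Comput.* 4, 1975.

[Nie22] Z. Nie. Matrix anti-concentration inequalities with applications. *STOC*, 2022.

[PR85] V. Pan and J. Reif. Efficient parallel solution of linear systems. *STOC*, 1985.

[PV21] R. Peng and S. Vempala. Solving sparse linear systems faster than matrix multiplication. *SODA*, 2021.

[SCKD16] E. Solomonik, E. Carson, N. Knight, and J. Demmel. Trade-offs between synchronization, communication, and computation in parallel linear algebra computations. *ACM Trans. Parallel Comput.* 3, 2016.

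[Tis07] A. Tiskin. Communication-efficient parallel generic pairwise elimination. *Future Gener. Comput. Syst.* 23, 2007.

[VC71] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.
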